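\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2cm]{geometry}
\bibpunct{(}{)}{; }{a}{,}{,}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}

\def\R{\mathbb R}
\def\vt{\vartheta}
\def\cP{\mathcal P}

\begin{document}

\title[What one epidemic wave identifies]{Mobility, patience and externalities:\\ what one epidemic wave identifies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the inverse problem for the ESIRD Mean Field Game, in which forward-looking agents weigh mobility against a possibly fatal infection and productivity depends on aggregate mobility. The unknowns are the discount rate and two smooth functions with no parametric form: the private utility of mobility and the productivity externality.

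\smallskip\noindent
Suppose that time is continuous, that productivity depends on the mobility given up by the living, and that the discount rate is below the initial growth rate of the epidemic. We prove that exact mobility and epidemic data on one wave, from onset to extinction, determine the discount rate and, up to a common unit of utility, both functions near normal mobility. No output data are used, and a lockdown of unknown severity may interrupt the wave. If there is no lockdown, production mobility is interior, and its susceptible and aggregate series each have a single trough, the functions are determined on the whole range visited.

\smallskip\noindent
If the functions are analytic and the epidemic is fast (roughly $R_0>2$), the onset alone suffices, also in discrete time, and it determines the laissez-faire counterfactual. The results concern identification, not estimation.

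\bigskip\noindent
\textit{Keywords}: mean field game, ESIRD, nonparametric identification, reflection problem.

\noindent
\textit{JEL Classification}: C14, C57, C73, D62, I1.
\end{abstract}

\maketitle

\section{Introduction}

We ask what the mobility observed during a single epidemic reveals about the economy that produced it. Our framework is the ESIRD model of \citet{FFFG}. It is a Mean Field Game (MFG) in which moving raises income and consumption, exposes the agent to infection, and supports the productivity of everybody else.

\medskip

A policy evaluation in this model needs three inputs: the agents' patience, their private cost of moving less, and the cost that this imposes on others. \citet{FFFG} import the first from another study and obtain the other two from functional forms. In their conclusions they single out as a problem the identification of the link between individual mobility, aggregate mobility and production. The difficulty is the \textit{reflection problem} of \citet{Manski}. When all agents move alike, output is the product of an individual and an aggregate factor evaluated at the same mobility, and it cannot be split between them. Choices seem to be of no help either, because with logarithmic utility the aggregate factor drops out of the static marginal return to mobility.

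\medskip

We show that choices nevertheless identify all three inputs. An infected agent may die, and the value of the life at stake depends on future productivity. The externality therefore affects the \textit{timing} of precautions, and we prove that no change in private preferences can reproduce this effect over a whole wave.

Our main result (Theorem \ref{th:main}) is set in continuous time, with productivity depending on the mobility given up by living agents. It assumes smooth primitives, exact data, and a discount rate below the initial growth rate of the epidemic. It states that the two ends of a wave determine the discount rate and, up to a common scale, the utility of mobility and the externality near normal mobility. This holds whatever the severity of the restrictions in between. Identification extends to the whole range visited if there are no restrictions, production mobility is interior, and the curve traced by individual and aggregate mobility does not meet itself. The last condition is automatic when each series has one trough. If the marginal externality at normal mobility is not zero, output data also fix the scale and the individual technology (Corollary \ref{cor:output}).

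Two further theorems use only part of the wave. For analytic primitives and fast epidemics the onset is enough, also in the original discrete-time game (Theorem \ref{th:onset}). Without the onset, a turning point of mobility and the unrestricted recovery that follows it identify the discount rate, provided that the externality is absent or known in units of the cost of infection (Theorem \ref{th:turn}).

\medskip

The paper contributes to three literatures. The first studies epidemics with optimizing agents and the share of distancing that is voluntary \citep{FJS,GS}. Structural work calibrates or estimates parametric models (e.g., \citealp{BHKM}). The closest paper is \citet{Molina}, who infer utilities from an equilibrium epidemic numerically, with neural networks. We know of no earlier theorem stating that such an inference has a unique answer when the utility, the discount rate and an externality are all unknown.

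The second is the literature on inverse problems for MFGs. \citet{LMZ} recover analytic costs from the responses to a whole family of initial distributions, and \citet{Klibanov} recovers a coefficient of the interaction term from a single measurement. The preprint \citet{IMFG} gives rank conditions for linearly parametrized rewards in entropy-regularized games, while \citet{Thoni} calibrate finite-state games numerically. Here one trajectory determines the Hamiltonian, the coupling and the discount rate together.

The third concerns identification in dynamic choice. The discount factor is in general not identified \citep{MT}, and the exclusion restrictions of \citet{AD} take the distribution of shocks as known. When that distribution is free, \citet{HS} show that a monotone profile of stopping probabilities says nothing about time preferences. Our susceptible agent also controls a stopping rate at an unknown cost, but during an epidemic the same choice is made twice, with different futures ahead. That nonlinearity can resolve the reflection problem in parametric models is known from \citet{BD}. Our argument rests on dynamics instead.

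\medskip

Section \ref{sec:model} sets out the model and Section \ref{sec:agent} the agent's problem. Section \ref{sec:id} states the results, Section \ref{sec:limits} discusses their limits, and Section \ref{sec:concl} concludes. All proofs are in Appendix \ref{app}.

\section{The epidemiologic-economic model without functional forms}\label{sec:model}

Time is continuous unless stated otherwise. The shares of susceptible, infected, recovered and deceased agents are $s,i,r,d$. A living agent of status $k\in\{S,I,R\}$ chooses mobility for production and for consumption, $\vt^k=(\vt^k_p,\vt^k_c)\in[0,1]^2$.

\subsection{The agents' utility}

Agents discount at rate $\rho>0$. The dead receive zero, and the living receive the flow
\[
\ln Z(t)+w^k(\vt)-\Gamma^k(t,\vt).
\]
Here $Z$ is aggregate productivity, $w^k$ is the private part of log consumption net of the ordinary cost of moving, and $\Gamma^k$ is the cost added by restrictions.
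\begin{itemize}
\item[(A1)] $w^S=w^R=w$, where $w(\vt)=w_p(\vt_p)+w_c(\vt_c)$ and $w(1,1)>0$. For $j\in\{p,c\}$ we have $w_j\in C^\infty([0,1])$, $w_j''<0$ and $w_j'(1)=0$. The function $w^I$ is continuous and has a unique maximizer, which lies in $(0,1]^2$.
\item[(A2)] The $\Gamma^k$ are nonnegative, bounded, measurable in $t$ and continuous in $\vt$. They vanish for $t$ outside a compact interval $W$, possibly empty. At all dates $\Gamma^S\ge\Gamma^R$ and $\max_\vt(w^I-\Gamma^I)\le\max_\vt(w-\Gamma^R)$.
\end{itemize}
So normal mobility equals $1$. We call the dates outside $W$ \textit{free}. Temporary restrictions triggered by the state of the epidemic are covered, since an atomless agent sees them as functions of time.

\subsection{Aggregate mobility and productivity}

Productivity depends on the aggregate shortfall of production mobility:
\[
\ln Z=z(U),\qquad U:=s(1-\vt_p^S)+i(1-\vt^I_p)+r(1-\vt^R_p)+\omega d,\qquad\omega\in\{0,1\}.
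\]
\begin{itemize}
\item[(A3)] $z\in C^\infty([0,1))$ is nonincreasing and $z(0)=0$.
\end{itemize}
If $\omega=0$, only the mobility given up by the living counts. If $\omega=1$, that of the dead counts as well. The numerical model of \citet{FFFG} has $\omega=1$ and, up to additive constants,
\begin{equation}\label{eq:param}
w_p=\ln(A_0+A_1\vt_p)-\gamma_p\vt_p,\quad w_c=\ln(P_0+P_1\vt_c)-\gamma_c\vt_c,\quad z=\ln\big(1-e^{-g(1-U)}\big).
\end{equation}
In their calibration the two versions of $U$ differ by less than $0.008$.

\subsection{Mobility and epidemic dynamics}

Let $\beta_p,\beta_c>0$ be the transmission coefficients, let $\pi_R,\pi_D>0$ be the rates of recovery and death, and put $\pi:=\pi_R+\pi_D$. With $b:=(\beta_p\vt^I_p,\beta_c\vt^I_c)$ and $a:=b\cdot\vt^S$,
\begin{equation}\label{eq:sird}
\dot s=-asi,\qquad \dot i=(as-\pi)i,\qquad \dot r=\pi_Ri,\qquad \dot d=\pi_Di .
\end{equation}
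We treat $\beta_p,\beta_c,\pi_R,\pi_D$ and $\omega$ as known. An \textit{economy} is a list $(\rho,w,w^I,z,\Gamma)$ satisfying (A1)--(A3).

\section{The agent's optimization problem}\label{sec:agent}

Let $V_k(t)$ be the value of status $k$. We call $\xi:=V_S-V_I$ the \textit{cost of infection}, and $x:=i\xi$ the \textit{price of exposure}. The Bellman equations are
\begin{equation}\label{eq:bell}
\begin{aligned}
\rho V_R-\dot V_R&=z(U)+\max_\vt\{w-\Gamma^R\},\\
(\rho+\pi)V_I-\dot V_I&=z(U)+\max_\vt\{w^I-\Gamma^I\}+\pi_RV_R,\\
\rho V_S-\dot V_S&=z(U)+\max_\vt\{w-\Gamma^S-x\,b\cdot\vt\}.
\end{aligned}
\end{equation}

\begin{Definition}[Equilibrium]
An equilibrium on $[t_0,\infty)$ or on $\R$ consists of shares solving \eqref{eq:sird}, bounded Lipschitz functions $V_k$ solving \eqref{eq:bell} almost everywhere, and measurable choices $\vt^k(t)$ attaining the maxima in \eqref{eq:bell}, with $\sup_tU<1$.
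\end{Definition}

At free dates $\vt^R=(1,1)$, and $\vt^I$ and $b$ are constant. There we write
\[
u:=1-\vt_p^S,\qquad u_I:=1-\vt_p^I,\qquad\text{so that}\qquad U=su+iu_I+\omega d .
\]
We put $\beta:=b_p+b_c$ and assume that the initial growth rate $\lambda:=\beta-\pi$ is positive. The flow loss of a susceptible agent is
\[
L(x):=w(1,1)-\max_\vt\{w(\vt)-x\,b\cdot\vt\}.
\]
By the envelope theorem $L'(x)=a$. Thus $L$ is nondecreasing, $L'$ is Lipschitz, $L(0)=0$ and $L'(0)=\beta$. An interior choice satisfies
\begin{equation}\label{eq:foc}
w_j'(\vt_j^S)=b_jx .
\end{equation}

Let $\bar V_S=\bar V_R$ and $\bar V_I$ be the constant solutions of \eqref{eq:bell} for $U=x=0$ and $\Gamma=0$. The \textit{normal cost of infection} is $K:=\bar V_R-\bar V_I$, and $K\ge\pi_D\bar V_R/(\rho+\pi)>0$. At free dates the losses $\ell_k:=\bar V_k-V_k$ satisfy
\begin{equation}\label{eq:loss}
\dot\ell_R=\rho\ell_R+z(U),\quad \dot\ell_I=(\rho+\pi)\ell_I-\pi_R\ell_R+z(U),\quad \dot\ell_S=\rho\ell_S+z(U)-L(x).
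\end{equation}
Set $n:=\pi\ell_I-\pi_R\ell_R$ and $h:=-\pi_Dz\ge0$. Since $\xi=K-\ell_S+\ell_I$, we obtain
\begin{equation}\label{eq:red}
\dot\xi=\rho(\xi-K)+L(i\xi)+n,\qquad \dot n=(\rho+\pi)n-h(U).
\end{equation}
After the last restriction, boundedness gives
\begin{equation}\label{eq:int}
n(t)=\int_0^\infty e^{-(\rho+\pi)v}h(U(t+v))\,dv,\qquad K-\xi(t)=\int_0^\infty e^{-\rho v}\big(L(x)+n\big)(t+v)\,dv .
\end{equation}
On such a half-line, for given $i$ and $U$, the bounded solution of \eqref{eq:red} is unique because $L$ is nondecreasing.

Two forces lower the cost of infection in \eqref{eq:int}. Future risk makes it less valuable to escape infection today, which is the fatalism of \citet{Auld}. A future recession makes it less valuable to survive. The second force is the only way in which $z$ affects choices.

\section{Identification: the complete wave and its parts}\label{sec:id}

\subsection{The definition and existence of waves}

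\citet{FFFG} start from one infected agent in sixty million. We idealize this as an epidemic that emerges from the disease-free state.

\begin{Definition}[Wave]
A wave is an equilibrium on $\R$ with $i>0$, $V_R\ge0$, and $(s,i,r,d)\to(1,0,0,0)$ as $t\to-\infty$. Its data at a date are $(s,i,r,d,\vt^S,\vt^I)$. A wave is simple if $0<u<1$ at all free dates and no two free dates have the same pair $(u,U)$.
\end{Definition}

Simplicity can be checked in the data. The next two propositions show that the definition is not empty and that it covers the familiar shape of an epidemic.

\begin{Proposition}\label{prop:exist}
If $W=\emptyset$ and $w(1,1)+\inf z>0$, a wave exists. If also $w_p'(0)\ge b_pK$, then $0<u<1$ along it.
\end{Proposition}

\begin{Proposition}\label{prop:simple}
Let $\omega=0$. A wave with $0<u<1$ at all free dates is simple in each of the following cases:
\begin{itemize}
\item[(i)] $u_I=0$;
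\item[(ii)] $W=\emptyset$, and each of $u$ and $U$ first increases strictly and then decreases strictly.
\end{itemize}
\end{Proposition}
\begin{proof}[Proofs]
See Appendix \ref{app}.
\end{proof}

\subsection{The complete wave}

We compare two economies, mark the second with a tilde, and put $\chi:=\tilde K/K$. Choices cannot reveal the unit of utility, so the most that they can imply is $\tilde\rho=\rho$ and
\begin{equation}\label{eq:id}
\tilde w_p'=\chi w_p',\qquad \tilde w_c'=\chi w_c',\qquad \tilde z=\chi z .
\end{equation}

\begin{Theorem}\label{th:main}
Let $\omega=0$ and $\rho<\lambda$. Suppose that two economies have waves with the same data outside a window $W$ that contains the restrictions of both.
\begin{itemize}
\item[(i)] Then $\tilde\rho=\rho$, and \eqref{eq:id} holds for mobility near $1$ and shortfall near $0$.
\item[(ii)] Suppose also that the wave is simple. Then \eqref{eq:id} holds at every level of $\vt_p^S$, $\vt_c^S$ and $U$, respectively, that is attained both before and after $W$. If $W=\emptyset$, it holds at every level attained.
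\end{itemize}
\end{Theorem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

The two economies may have different restrictions, and nothing needs to be observed while these are in force. The proof has four steps.

First, at the onset prevalence grows like $e^{\lambda t}$, while the approaching epidemic lowers the cost of infection by a term of order $e^{\rho t}$. This slow drift is visible in $\psi:=u/i$, and it gives
\[
\rho=\lim_{t\to-\infty}\frac1t\ln\Big(1-\frac{\psi(t)}{\psi(-\infty)}\Big).
\]
Second, the drift works as an instrument. A change in $w$ and a change in $z$ may offset each other at leading order, but they cannot also do so in the drift term and at the end of the epidemic. This fixes all Taylor coefficients.

Third, Taylor coefficients do not determine a smooth function, so we compare the two ends of the wave. Fewer agents are susceptible at the end, and so the same aggregate shortfall requires a larger individual one. Any discrepancy between the economies is therefore controlled by the discrepancy at a point closer to normal mobility by a fixed factor. A discrepancy that vanishes to infinite order must then vanish identically near that level. Fourth, the region of agreement spreads along the two branches of the curve $(u,U)$, and it can stop only where they meet or where a branch enters $W$.

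The use of a contraction to dispose of flat remainders goes back to \citet{Sternberg}. The alternation between the two coordinates of a closed curve recalls \citet{John}.

\medskip

We now add production. At free dates aggregate output is
\[
Y=e^{z(U)}\big(sA(\vt_p^S)+iA_I+rA(1)\big),
\]
where the smooth individual technology $A>0$ and the constant $A_I>0$ are unknown.

\begin{Corollary}\label{cor:output}
In the setting of Theorem \ref{th:main}, suppose that $z'(0)<0$ and that $\tilde Y=Y$ at free dates. Then $\chi=1$ and $\tilde A_I=A_I$. Moreover $\tilde A=A$ near $1$ and, if the wave is simple, at all the levels described in part (ii) of the theorem.
\end{Corollary}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

Under these conditions aggregate series separate the private from the external return to mobility, and they give the cost of infection in units of log consumption.

\subsection{The onset and the laissez-faire counterfactual}

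The next result also covers the discrete-time game of \citet{FFFG}, with our general $w$ and $z$. There the discount factor is $1-\rho\in(0,1)$, the rates in \eqref{eq:sird} are probabilities per period, $\pi<1$ and $\beta_p+\beta_c<1$. Waves are defined as above, with $t\in\mathbb Z$.

\begin{Theorem}\label{th:onset}
Let $\omega\in\{0,1\}$. Assume $\lambda\ge\rho+\pi$ in continuous time, or $(1-\rho)(1-\pi)(1+\lambda)\ge1$ in discrete time. Suppose that two economies have waves with the same data on some half-line $(-\infty,T)$. Then $\tilde\rho=\rho$, and the two sides of each identity in \eqref{eq:id} have the same Taylor series at mobility $1$ and shortfall $0$.

If $w_j,\tilde w_j$ are analytic on $(0,1]$ and $z,\tilde z$ are analytic on $[0,1)$, then \eqref{eq:id} holds everywhere. Once restrictions are removed, the two economies then have the same equilibrium paths of mobility and shares from every initial state.
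\end{Theorem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

The passage from a boundary Taylor series to analytic coefficients follows \citet{KV}. The functions \eqref{eq:param} are analytic. The Italian calibration has daily rates $\lambda\approx0.135$, $\pi\approx0.072$ and $\rho\approx0.0003$, so that $(1-\rho)(1-\pi)(1+\lambda)\approx1.05$. For such an economy, exact data on the voluntary fall in mobility before a lockdown determine, within the analytic class, what could have happened without it.

\subsection{A turning point of mobility}

When the onset is not observed, a comparison principle remains. It needs no bound on $\rho$.

\begin{Theorem}\label{th:turn}
Let $\omega=0$. Suppose that two economies without restrictions have equilibria on $[t_0,\infty)$ with the same data, where $s,i>0$, $0<u<1$, and $u$ is not monotone. If
\[
\tilde\rho\ge\rho\qquad\text{and}\qquad |\tilde z'|/\tilde K\le|z'|/K,
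\]
then $\tilde\rho=\rho$, and \eqref{eq:id} holds at all levels attained after the last zero of $\dot u$.
\end{Theorem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

In the standard model, where $z=\tilde z=0$, the ordering is only a choice of labels. The discount rate and the scaled utility of mobility are then identified outright. If $z$ has the form in \eqref{eq:param}, then $|z'|=g/(e^{g(1-U)}-1)$ is strictly decreasing in $g$. Hence each of $\rho$, $K$ and $g$ is identified once the other two are given, with no parametric form for $w$.

\section{The limits of our identification strategy}\label{sec:limits}

Mortality is essential. If $\pi_D$ were zero, $z$ would disappear from \eqref{eq:red}. The final stretch of the epidemic is also not enough on its own.

\begin{Proposition}\label{prop:non}
Let $\omega=0$ and $z'<0$, and consider a wave. For every sufficiently large $T$, its data on $[T,\infty)$ are equilibrium data for an infinite-dimensional family of economies with the same $\rho$ and $K$ and pairwise different $w_p'$.
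\end{Proposition}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

Our theorems assume exact data, identical agents and perfect foresight. Theorems \ref{th:main} and \ref{th:onset} use dates at which prevalence is arbitrarily small, and identification of this kind typically leads to slow rates of estimation \citep{KT}. Moreover, the effect of the externality on choices is proportional to $\pi_D$, which is small for COVID-19. We prove that the data leave no ambiguity in principle, and we do not claim that existing series are precise enough. Finally, for $\omega=1$ and in discrete time we recover only Taylor series, unless the primitives are analytic.

\section{Concluding remarks}\label{sec:concl}

An epidemic takes mobility down and up through the same levels. In between, it changes both the future that agents face and the share of agents who respond to risk. Under the conditions of Theorem \ref{th:main}, this variation separates patience, private costs and the productivity externality without functional forms.

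Three questions remain open. The first is whether Theorem \ref{th:main} holds for $\omega=1$, where the curve $(u,U)$ does not return to its starting point. The second is how much of it survives when several risk groups are observed only in the aggregate. The third is how accurately the primitives can be estimated from finitely many noisy observations.

\begin{small}
\begin{thebibliography}{99}
\bibitem[Abbring and Daljord(2020)]{AD} Abbring, J.~H. and Daljord, \O. (2020). Identifying the discount factor in dynamic discrete choice models. \textit{Quantitative Economics}, 11:471--501.
\bibitem[arXiv:2612.20665(2026)]{IMFG} arXiv:2612.20665 (2026). Uncovering incentives in large populations: Statistical foundations of inverse mean-field games. Preprint.
\bibitem[Auld(2003)]{Auld} Auld, M.~C. (2003). Choices, beliefs, and infectious disease dynamics. \textit{Journal of Health Economics}, 22:361--377.
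\bibitem[Bognanni et~al.(2026)]{BHKM} Bognanni, M., Hanley, D., Kolliner, D., and Mitman, K. (2026). Economics and epidemics: Evidence from an estimated spatial Econ-SIR model. arXiv:2607.28348.
\bibitem[Brock and Durlauf(2001)]{BD} Brock, W.~A. and Durlauf, S.~N. (2001). Discrete choice with social interactions. \textit{Review of Economic Studies}, 68:235--260.
\bibitem[Fabbri et~al.(2021)]{FFFG} Fabbri, G., Federico, S., Fiaschi, D., and Gozzi, F. (2021). Mobility decisions, economic dynamics and epidemic. arXiv:2107.01746.
\bibitem[Farboodi et~al.(2021)]{FJS} Farboodi, M., Jarosch, G., and Shimer, R. (2021). Internal and external effects of social distancing in a pandemic. \textit{Journal of Economic Theory}, 196:105293.
\bibitem[Goolsbee and Syverson(2021)]{GS} Goolsbee, A. and Syverson, C. (2021). Fear, lockdown, and diversion: Comparing drivers of pandemic economic decline 2020. \textit{Journal of Public Economics}, 193:104311.
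\bibitem[Granas and Dugundji(2003)]{GD} Granas, A. and Dugundji, J. (2003). \textit{Fixed Point Theory}. Springer.
\bibitem[Heidhues and Strack(2021)]{HS} Heidhues, P. and Strack, P. (2021). Identifying present bias from the timing of choices. \textit{American Economic Review}, 111:2594--2622.
\bibitem[John(1941)]{John} John, F. (1941). The Dirichlet problem for a hyperbolic equation. \textit{American Journal of Mathematics}, 63:141--154.
\bibitem[Khan and Tamer(2010)]{KT} Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \textit{Econometrica}, 78:2021--2042.
\bibitem[Klibanov(2023)]{Klibanov} Klibanov, M.~V. (2023). A coefficient inverse problem for the mean field games system. \textit{Applied Mathematics and Optimization}, 88:54.
\bibitem[Kohn and Vogelius(1984)]{KV} Kohn, R. and Vogelius, M. (1984). Determining conductivity by boundary measurements. \textit{Communications on Pure and Applied Mathematics}, 37:289--298.
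\bibitem[Liu et~al.(2023)]{LMZ} Liu, H., Mou, C., and Zhang, S. (2023). Inverse problems for mean field games. \textit{Inverse Problems}, 39:085003.
\bibitem[Magnac and Thesmar(2002)]{MT} Magnac, T. and Thesmar, D. (2002). Identifying dynamic discrete decision processes. \textit{Econometrica}, 70:801--816.
\bibitem[Manski(1993)]{Manski} Manski, C.~F. (1993). Identification of endogenous social effects: The reflection problem. \textit{Review of Economic Studies}, 60:531--542.
\bibitem[Molina et~al.(2022)]{Molina} Molina, J.~J., Schnyder, S.~K., Turner, M.~S., and Yamamoto, R. (2022). Nash neural networks: Inferring utilities from optimal behaviour. arXiv:2203.13432.
\bibitem[Sternberg(1957)]{Sternberg} Sternberg, S. (1957). Local contractions and a theorem of Poincar\'e. \textit{American Journal of Mathematics}, 79:809--824.
\bibitem[Th\"oni et~al.(2026)]{Thoni} Th\"oni, A.~C.~M., Lambrecht, G., Dayan{\i}kl{\i}, G., Efroni, Y., Kachman, T., and Lauri\`ere, M. (2026). Neural parameter calibration for finite-state mean field games. arXiv:2606.23155.
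\end{thebibliography}
\end{small}

\appendix

\section{Proofs}\label{app}

``Early'' and ``late'' mean sufficiently close to $-\infty$ and to $+\infty$. We write $y\asymp y_1$ if $y/y_1$ stays between two positive constants. A smooth function is \textit{flat} at a point if it vanishes there together with all its derivatives. At free dates $\xi$ is of class $C^2$ and, by \eqref{eq:red},
\begin{equation}\label{eq:second}
\ddot\xi=\rho\dot\xi+a\dot x+\dot n .
\end{equation}

\begin{Lemma}[The two ends of the epidemic]\label{lem:ends}\
\begin{itemize}
\item[(i)] Along a wave, as $t\to-\infty$,
\[
\dot i/i=\lambda+O(i),\qquad i\asymp e^{\lambda t},\qquad 1-s=O(i),\qquad d=\pi_Di/\lambda+O(i^2).
\]
If $\rho\ge\lambda$, then $K-\xi=O(e^{\lambda't})$ for every $\lambda'\in(0,\lambda)$. If $\rho<\lambda$, there is $C>0$ such that, with $E(t):=Ce^{\rho t}$,
\begin{equation}\label{eq:drift}
\xi/K=1-E+o(E),\qquad\dot\xi/K=-\rho E+o(E),\qquad\ddot\xi/K=-\rho^2E+o(E).
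\end{equation}
\item[(ii)] Let $\omega=0$. Along an equilibrium with $s,i>0$, as $t\to+\infty$,
\[
s\to s_\infty\in(0,1),\qquad\dot i/i\to-\nu<0,\qquad\xi\to K,\qquad\dot\xi,\ddot\xi\to0 .
\]
\end{itemize}
In case (i) with $\rho<\lambda$, and in case (ii), both mobilities of susceptible agents are eventually interior, and
\begin{equation}\label{eq:ends}
\tfrac{d}{dt}(\dot i/i)=O(i),\qquad x\asymp i,\qquad|\dot x|\asymp x,\qquad\ddot x=O(x).
\end{equation}
\end{Lemma}

\begin{proof}
(i) Since $\xi$ is bounded, $a=\beta+O(i)$ and $u=O(i)$. Hence $\dot i/i\to\lambda$, which gives $\int_{-\infty}^ti=O(i)$ and $1-s=O(i)$. Therefore $\dot i/i=\lambda+O(i)$, and the estimates for $i$ and $d$ follow by integration. In particular $L(x)$ and $h(U)$ are $O(e^{\lambda t})$.

Let $\dot y=cy+O(e^{\lambda't})$ on a left half-line. By variation of constants, $y=O(e^{\lambda't})$ if $\lambda'<c$, and $y=\mathrm{const}\cdot e^{ct}+O(e^{\lambda't})$ if $\lambda'>c$. We apply this to \eqref{eq:red}. For $0<\lambda'<\min\{\lambda,\rho+\pi\}$ we get $n,\dot n=O(e^{\lambda't})$, and the claim for $\rho\ge\lambda$ follows. If $\rho<\lambda$, we take $\lambda'>\rho$ and use \eqref{eq:red} and \eqref{eq:second}. This yields \eqref{eq:drift} for some real $C$, with errors $O(e^{\lambda't})$.

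It remains to prove that $C>0$. Put $D:=V_R-V_I$ and $Q:=V_R-V_S$. By \eqref{eq:bell} and (A2), almost everywhere on $\R$,
\[
(\rho+\pi)D-\dot D\ge\pi_DV_R\ge0,\qquad(\rho+ai)Q-\dot Q\ge aiD .
\]
Both functions are bounded, so $D\ge0$ and then $Q\ge0$. Also $\ell_R\ge0$, because $z\le0\le\Gamma^R$. At early dates $x>0$, so $\dot Q-\rho Q=-L(x)<0$. Thus $e^{-\rho t}Q$ is nonnegative and strictly decreasing there, and its limit at $-\infty$ is positive. Finally,
\begin{equation}\label{eq:pos}
K-\xi=Q+(\pi_D\ell_R-n)/\pi\ge Q-n/\pi
\end{equation}
and $n=o(e^{\rho t})$. Hence $C>0$.

(ii) By \eqref{eq:sird}, $i$ is Lipschitz and integrable. So $i\to0$ and $s$ decreases to some $s_\infty\in(0,1)$. If $\beta s_\infty\ge\pi$, then $\dot i/i\ge-\mathrm{const}\cdot i$ at late dates. This would keep $\ln i$ bounded below, which is impossible. Hence $\nu:=\pi-\beta s_\infty>0$. Since $x,U\to0$, the other limits follow from \eqref{eq:int}, \eqref{eq:red} and \eqref{eq:second}.

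In both cases $x\asymp i$, so $x$ is eventually small and positive, the choices are interior, and $L$ is smooth on the relevant range. Now \eqref{eq:ends} follows by differentiating $x=i\xi$ and $\dot i/i=sL'(x)-\pi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
As in \citet{FFFG}, we use Tikhonov's theorem: a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point \citep{GD}. For any continuous paths $i(t)\in[0,1]$ and $U(t)\in[0,1)$, the agent's value functions are the bounded solution of \eqref{eq:bell}. Since $z$ is bounded, $V_S-V_I$ has a bound and a Lipschitz constant that do not depend on the paths. Let $\mathcal Q$ be the set of functions on $\R$ with these two bounds. It is convex, and compact for locally uniform convergence.

Given $\xi\in\mathcal Q$, put $a=L'(i\xi)\in[0,\beta]$ and consider
\[
s(t)=\exp\Big(-\int_{-\infty}^tai\Big),\qquad i(t)=\exp\Big(\lambda t+\int_{-\infty}^t(as-\beta)\Big).
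\]
These equations define a self-map of the continuous functions with $0\le e^{-\lambda t}i\le1$ on $(-\infty,T]$. Its Lipschitz constant in the norm $\sup|e^{-\lambda t}i|$ is $O(e^{\lambda T})$, uniformly in $\xi$. For early $T$ it thus has a unique fixed point, which we extend to $\R$ by \eqref{eq:sird}. By dominated convergence, the resulting paths $i$ and $U$ depend continuously on $\xi$. By discounting, so does the associated $V_S-V_I\in\mathcal Q$. A fixed point of $\xi\mapsto V_S-V_I$ is a wave: we have $V_R>0$ by hypothesis, and $\sup U<1$ because $U\le1-r$ and $U(-\infty)=0$.

Along this wave $\sup n<\pi_Dw(1,1)/(\rho+\pi)\le\rho K$. If $\xi\le0$ at some date, \eqref{eq:red} would drive $\xi$ to $-\infty$. Hence $\xi>0$, and \eqref{eq:int} gives $\xi<K$. So $0<x<K$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:simple}]
Suppose that free dates $t_1<t_2$ have the same $(u,U)$. Since $s(t_1)>s(t_2)$ and $U=su+iu_I$, we must have $u_I>0$ and $i(t_1)<i(t_2)$. This settles case (i). In case (ii), the peaks of $u$ and $U$ lie between $t_1$ and $t_2$. Hence $u(t_1+v)\ge u(t_2+v)$ and $U(t_1+v)\ge U(t_2+v)$ for all $v\ge0$. By \eqref{eq:foc}, the same holds for $x$. Then \eqref{eq:int} gives $\xi(t_1)\le\xi(t_2)$. As $x(t_1)=x(t_2)>0$, we get $i(t_1)\ge i(t_2)$, a contradiction.
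\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We divide all utilities in each economy by its normal cost of infection. So $K=\tilde K=1$, and we must prove \eqref{eq:id} with $\chi=1$. In Steps 1 and 2 we allow $\omega=1$ until late dates are used.

The function $X(u):=w_p'(1-u)/b_p$ is smooth, with $X(0)=0$ and $X'>0$. Define
\[
f(y):=\tilde X(X^{-1}(y))-y,\qquad\zeta:=\tilde h-h,\qquad\eta:=\tilde\xi-\xi .
\]
The functions $f$ and $\zeta$ are smooth up to $0$ and vanish there. By \eqref{eq:foc}, at every free date with $0<u<1$,
\begin{equation}\label{eq:f}
i\eta=\tilde x-x=\tilde X(u)-X(u)=f(x).
\end{equation}

\medskip\noindent\textbf{Step 1: the discount rate.}
By Lemma \ref{lem:ends}(i), $\xi,\tilde\xi\to1$ at $-\infty$. So \eqref{eq:f} gives $f'(0)=0$, and then $\eta=O(i)=o(e^{\rho t})$. It follows that $1-\tilde\xi\asymp e^{\rho t}$. By the same lemma, applied to the second economy, this excludes $\tilde\rho\ge\lambda$ and forces $\tilde\rho=\rho$.

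Put $G:=\tilde L(\tilde x)-L(x)$ and $m:=\tilde n-n$. The data agree, so $\tilde L'(\tilde x)=L'(x)=a$. Subtracting the two copies of \eqref{eq:red}, we find that at all free dates with common data
\begin{equation}\label{eq:diff}
\dot\eta=\rho\eta+G+m,\qquad\dot G=a\tfrac{d}{dt}(i\eta),\qquad\dot m=(\rho+\pi)m-\zeta(U).
\end{equation}
With $\cP(y):=(y-\rho)(y-\rho-\pi)$, eliminating $m$ gives
\begin{equation}\label{eq:key}
\cP(\tfrac d{dt})\eta=\dot G-(\rho+\pi)G-\zeta(U).
\end{equation}
At either end of the wave $G\to0$, so at early and late dates
\begin{equation}\label{eq:G}
G=\int_0^{x}L'(y)f'(y)\,dy .
\end{equation}

\medskip\noindent\textbf{Step 2: $f$ and $\zeta$ are flat at $0$.}
Suppose not. Then for some $N\ge1$ and $(\alpha_1,\alpha_2)\ne(0,0)$,
\[
f(y)=\alpha_1y^{N+1}+O(y^{N+2}),\qquad\zeta(y)=\alpha_2y^N+O(y^{N+1}).
\]
By \eqref{eq:f} and \eqref{eq:ends}, the difference $\eta-\alpha_1i^N\xi^{N+1}$ and its first two time derivatives are $O(i^{N+1})$ at the ends of the wave. By \eqref{eq:G}, so are $G$ and $\dot G$. Thus \eqref{eq:key} becomes
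\begin{equation}\label{eq:lead}
\alpha_1\,\cP(\tfrac d{dt})\big(i^N\xi^{N+1}\big)=-\alpha_2U^N+O(i^{N+1}).
\end{equation}
Let $\sigma:=1/X'(0)$ and $\sigma_-:=\sigma+u_I+\omega\pi_D/\lambda$. As $t\to-\infty$ we have $i=o(E)$, and Lemma \ref{lem:ends} gives
\begin{align*}
i^{-N}\cP(\tfrac d{dt})\big(i^N\xi^{N+1}\big)&=\cP(N\lambda+\tfrac d{dt})\,\xi^{N+1}+O(i)\\
&=\cP(N\lambda)-(N+1)\cP(N\lambda+\rho)E+o(E),\\
U/i&=\sigma_--\sigma E+o(E).
\end{align*}
Since $C>0$, we may compare in \eqref{eq:lead} both the constant terms and the terms in $E$:
\begin{equation}\label{eq:two}
\alpha_1\cP(N\lambda)=-\alpha_2\sigma_-^N,\qquad\alpha_1(N+1)\cP(N\lambda+\rho)=-\alpha_2N\sigma\sigma_-^{N-1}.
\end{equation}
The first equation shows that $\alpha_1\neq0$. Therefore
\[
(N+1)\cP(N\lambda+\rho)=N\frac{\sigma}{\sigma_-}\,\cP(N\lambda).
\]
If $N\lambda\ge\rho+\pi$ this is impossible, because $\cP(N\lambda+\rho)>\cP(N\lambda)\ge0$ and $\sigma\le\sigma_-$.

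If $N\lambda<\rho+\pi$, we use late dates and $\omega=0$. There $U/i\to\sigma_+:=s_\infty\sigma+u_I>0$, and \eqref{eq:lead} gives $\alpha_1\cP(-N\nu)=-\alpha_2\sigma_+^N$. As $\cP(-N\nu)>0$, we get $\alpha_1\alpha_2<0$. But $\rho<N\lambda<\rho+\pi$ means $\cP(N\lambda)<0$, so \eqref{eq:two} gives $\alpha_1\alpha_2>0$. This is again a contradiction.

\medskip\noindent\textbf{Step 3: $f$ and $\zeta$ vanish near $0$.}
Let $F(y):=\max_{[0,y]}|f''|$. Then $|f'(y)|\le yF(y)$ and $|f(y)|\le y^2F(y)$. By \eqref{eq:ends}, \eqref{eq:f} and \eqref{eq:G}, at both ends
\[
\eta,\dot\eta,\ddot\eta=O\big(xF(x)\big),\qquad G,\dot G=O\big(x^2F(x)\big).
\]
In particular, \eqref{eq:key} gives
\begin{equation}\label{eq:early}
\zeta(U)=O\big(xF(x)\big)\qquad\text{at early dates}.
\end{equation}
For a late date $t$, let $\hat t$ be the first date with $U(\hat t)=U(t)$. As $t\to+\infty$ we have $\hat t\to-\infty$, and
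\[
\frac{x(\hat t)}{x(t)}=\frac{x(\hat t)}{U(\hat t)}\cdot\frac{U(t)}{x(t)}\longrightarrow\frac{\sigma_+}{\sigma_-}=\frac{s_\infty\sigma+u_I}{\sigma+u_I}<1 .
\]
Fix $q\in(\sigma_+/\sigma_-,1)$. Applying \eqref{eq:early} at $\hat t$, we get $\zeta(U)=O(xF(qx))$ at late dates.

Set $B(t):=xF(qx)+x^2F(x)$. At late dates $B$ is nonincreasing, and $\zeta(U),G,\dot G=O(B)$. By \eqref{eq:int},
\[
m(t)=\int_0^\infty e^{-(\rho+\pi)v}\zeta(U(t+v))\,dv,\qquad\eta(t)=-\int_0^\infty e^{-\rho v}(G+m)(t+v)\,dv .
\]
Hence $m,\eta=O(B)$, and \eqref{eq:diff} gives $\dot m,\dot\eta,\ddot\eta=O(B)$. We now differentiate $f(x)=i\eta$ twice and use \eqref{eq:ends}. The first derivative gives $f'(x)=O(B)$, and the second gives $f''(x)=O(B/x)$. At late dates $x$ takes all small positive values. So there is $C_1$ such that, for all small $y$,
\[
F(y)\le C_1F(qy)+C_1yF(y),\qquad\text{and hence}\qquad F(y)\le2C_1F(qy).
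\]
Iterating, $F(y)\le(2C_1)^lF(q^ly)$ for every $l\ge1$. Choose $M$ with $2C_1q^M<1$. By Step 2, $F(y)=O(y^M)$, so the right-hand side tends to zero as $l\to\infty$. Thus $f=0$ near $0$, and $\zeta=0$ near $0$ by \eqref{eq:early}. In particular $\tilde x=x$ at early and late dates. With \eqref{eq:foc} for $j=p,c$, this proves (i).

\medskip\noindent\textbf{Step 4: continuation along the wave.}
Let the wave be simple. Let $J_-$ and $J_+$ be the open half-lines before and after $W$, with $J_\pm=\R$ if $W=\emptyset$. Suppose that $\eta=0$ on an unbounded interval of free dates. Then $G$ is constant there by \eqref{eq:diff}, hence zero, and so $m=0$ and $\zeta(U)=0$. By \eqref{eq:foc} and continuity, \eqref{eq:id} then holds at all levels attained on that interval. It is therefore enough to show that $\eta\equiv0$ on $J_-$ or on $J_+$.

Suppose not. By Step 3 there are a largest $\tau_-\in J_-$ and a smallest $\tau_+\in J_+$ such that $\eta=0$ on $(-\infty,\tau_-]$ and on $[\tau_+,\infty)$, and $\tau_-<\tau_+$. Let $\bar u$ and $\bar U$ be the maxima of $u$ and $U$ over these two half-lines. Both functions tend to zero at $\pm\infty$. By the intermediate value theorem, $\tilde X=X$ on $[0,\bar u]$ and $\zeta=0$ on $[0,\bar U]$.

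Take $\tau\in\{\tau_-,\tau_+\}$. If $u(\tau)<\bar u$, then $\eta=0$ near $\tau$ by \eqref{eq:f}. If $U(\tau)<\bar U$, then near $\tau$ the equations \eqref{eq:diff} form a homogeneous linear system in $(\eta,G,m)$ with continuous coefficients. Its solution vanishes at $\tau$, so again $\eta=0$ near $\tau$. Both conclusions contradict the definition of $\tau$. Hence $(u,U)=(\bar u,\bar U)$ at both $\tau_-$ and $\tau_+$, contrary to simplicity. This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:output}]
Letting $t\to-\infty$ gives $\tilde A(1)=A(1)$, and we choose the unit of output so that both equal $1$. Put $\Delta(u):=(\tilde A-A)(1-u)$ and $\Delta_I:=\tilde A_I-A_I$. At free dates with $\tilde z(U)=\chi z(U)$, the equality of outputs reads
\begin{equation}\label{eq:out}
s\Delta(u)+i\Delta_I=\big(sA(1-u)+iA_I+r\big)\big(e^{(1-\chi)z(U)}-1\big).
\end{equation}
Let $\varepsilon:=(1-\chi)z'(0)$ and divide \eqref{eq:out} by $i$. At early dates
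\[
(\Delta'(0)-\varepsilon)\,u/i+\Delta_I-\varepsilon u_I=O(i),\qquad u/i=\sigma(1-E+o(E)).
\]
Since $i=o(E)$, we get $\Delta'(0)=\varepsilon$ and $\Delta_I=\varepsilon u_I$. At $+\infty$ the same division gives $\varepsilon\sigma_+=(1-d(\infty))\,\varepsilon\sigma_+$. As $d(\infty)>0$, it follows that $\varepsilon=0$, so $\chi=1$ and $\Delta_I=0$. Then \eqref{eq:out} gives $\Delta(u)=0$ on the intervals of dates found in Steps 3 and 4.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:onset}]
We keep the normalization $K=\tilde K=1$ and the notation above.

\medskip\noindent\textbf{Continuous time.}
Here $N\lambda\ge\rho+\pi$ for all $N\ge1$, so Steps 1 and 2 use early dates only. They give $\tilde\rho=\rho$ and the flatness of $f$ and $\zeta$.

\medskip\noindent\textbf{Discrete time.}
Let $\delta:=1-\rho$, $\Lambda:=1+\lambda$ and $x_t:=\delta i_t\xi_{t+1}$. At free dates the Bellman equations give
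\begin{equation}\label{eq:dloss}
\begin{aligned}
\ell_R(t)&=-z(U_t)+\delta\ell_R(t+1),\qquad\ell_S(t)=-z(U_t)+L(x_t)+\delta\ell_S(t+1),\\
\ell_I(t)&=-z(U_t)+\delta(1-\pi)\ell_I(t+1)+\delta\pi_R\ell_R(t+1),
\end{aligned}
\end{equation}
and therefore
\begin{equation}\label{eq:dred}
1-\xi_t=\delta(1-\xi_{t+1})+L(x_t)+\delta n_{t+1},\qquad n_t=\delta(1-\pi)n_{t+1}+h(U_t).
\end{equation}
As in Lemma \ref{lem:ends}(i), with sums in place of integrals, $i_{t+1}/i_t=\Lambda+O(i_t)$, $1-s_t=O(i_t)$ and $d_t=\pi_Di_t/\lambda+O(i_t^2)$. Summing \eqref{eq:dred} shows that, if $\delta\Lambda\le1$, then $1-\xi_t=O(\Lambda_1^t)$ for every $\Lambda_1\in(1,\Lambda)$. If $\delta\Lambda>1$, it shows that $\delta^tn_t\to0$ and that $\delta^t(1-\xi_t)$ has a finite limit $C$ at $-\infty$. At all dates
\[
D_t\ge\delta(1-\pi)D_{t+1},\qquad Q_t\ge\delta(1-a_ti_t)Q_{t+1}+\delta a_ti_tD_{t+1},
\]
so $D,Q\ge0$. At early dates $Q_t-\delta Q_{t+1}=L(x_t)>0$. Hence \eqref{eq:pos} gives $C>0$, and we set $E_t:=C\delta^{-t}$.

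Our assumption implies $\delta\Lambda>1$. From $\tilde\delta i_t\tilde\xi_{t+1}=x_t+f(x_t)$ and $\xi,\tilde\xi\to1$, we get $1+f'(0)=\tilde\delta/\delta$ and then $\eta_t=O(i_t)$. As in Step 1, this forces $\tilde\delta=\delta$. So $f'(0)=0$ and $\delta i_t\eta_{t+1}=f(x_t)$.

Suppose that $f$ and $\zeta$ are not both flat, and define $N,\alpha_1,\alpha_2$ as in Step 2. The smooth function $\tilde L'(y+f(y))-L'(y)$ vanishes at the points $x_t$, which accumulate at $0$, so it is flat there. It follows that $\tilde L(y+f(y))-L(y)=O(y^{N+1})$. Let $\mathsf S$ be the forward shift and $\cP_0(y):=(\delta y-1)(\delta(1-\pi)y-1)$. Eliminating $n$ from \eqref{eq:dred} and subtracting gives
\[
\cP_0(\mathsf S)\eta_t=-\delta\alpha_2U_{t+1}^N+O(i_t^{N+1}).
\]
With $\sigma_0:=\delta\sigma+u_I+\omega\pi_D/\lambda$ and $\kappa:=\delta\sigma/\sigma_0\le1$, we have
\begin{align*}
\eta_t&=\alpha_1(\delta/\Lambda)^Ni_t^N\big(1-(N+1)E_t+o(E_t)\big),\\
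U_{t+1}&=\Lambda\sigma_0\,i_t\big(1-\kappa\delta^{-2}E_t+o(E_t)\big).
\end{align*}
Comparing terms as in \eqref{eq:two}, we find $\alpha_1\ne0$ and, with $y=\Lambda^N$,
\[
(N+1)\,\delta^2\cP_0(y/\delta)=N\kappa\,\cP_0(y).
\]
But $\delta(1-\pi)y\ge1$, so
\[
\delta^2\cP_0(y/\delta)=(\delta y-\delta)\big(\delta(1-\pi)y-\delta\big)>\cP_0(y)\ge0 .
\]
This is a contradiction. Hence $f$ and $\zeta$ are flat.

\medskip\noindent\textbf{Conclusion.}
In both settings, \eqref{eq:foc} shows that $\tilde w_j'-w_j'-b_jf(w_j'/b_j)$ vanishes at points accumulating at $1$, so it is flat there. Since $f$ is flat at $0$, the function $\tilde w_j'-w_j'$ is flat at $1$. This proves the claim on Taylor series, and analyticity gives \eqref{eq:id} everywhere. Without restrictions, the normalized losses of the two economies then obey the same equations, \eqref{eq:loss} or \eqref{eq:dloss}, with the same maximizers. So the equilibrium paths coincide.
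\end{proof}

\begin{proof}[Proof of Theorem \ref{th:turn}]
Normalize $K=\tilde K=1$, so that $0\le\tilde h'\le h'$. By \eqref{eq:foc}, $x$ and $\tilde x$ are positive, and $\dot x$, $\dot{\tilde x}$ and $\dot u$ have the same sign. This sign is negative at late dates by Lemma \ref{lem:ends}(ii). Since $u$ is not monotone, $\dot u$ has a last zero $t^*$. Differentiating \eqref{eq:int} gives
\begin{equation}\label{eq:dint}
\dot n(t)=\int_0^\infty e^{-(\rho+\pi)v}\big(h'(U)\dot U\big)(t+v)\,dv,\qquad\dot\xi(t)=-\int_0^\infty e^{-\rho v}(a\dot x+\dot n)(t+v)\,dv .
\end{equation}

We claim that $\dot U=\dot su+s\dot u+u_I\dot i$ is negative on $[t^*,\infty)$. It is negative at late dates. If it had a last zero $t_1\ge t^*$, then \eqref{eq:dint} would give $\dot\xi(t_1)>0$. Since $i=x/\xi$, we would get $\dot i(t_1)<0$ and so $\dot U(t_1)<0$, a contradiction. By \eqref{eq:dint} and the assumed ordering, it follows that $\dot\xi>0$ and $\dot n\le\dot{\tilde n}\le0$ on $[t^*,\infty)$.

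We finish with a Sturm comparison. The ratio $H:=\tilde\xi/\xi=\tilde x/x$ satisfies $\dot H(t^*)=0$, $H(\infty)=1$ and $\dot H(\infty)=0$. From \eqref{eq:second} and $\dot s=-asi$,
\begin{equation}\label{eq:sturm}
\frac d{dt}\big(e^{-\tilde\rho t}s\xi^2\dot H\big)=e^{-\tilde\rho t}s\big(\Psi+|\dot n|\,\xi\,(H-1)\big)\qquad\text{on }[t^*,\infty),
\end{equation}
where $\Psi:=(\tilde\rho-\rho)\tilde\xi\dot\xi+(\dot{\tilde n}-\dot n)\xi\ge0$. On this half-line $s$ and $\xi$ lie between positive constants. Integrating twice from $+\infty$, we obtain
\[
(1-H(t))^+\le\mathrm{const}\cdot\int_t^\infty|\dot n|\,(1-H)^+ .
\]
As $\dot n$ is integrable, Gronwall's inequality gives $H\ge1$. The right-hand side of \eqref{eq:sturm} is thus nonnegative. Its integral over $[t^*,\infty)$ is zero, so it vanishes. Hence $\tilde\rho=\rho$, $\tilde n=n$ and $H=1$ on $[t^*,\infty)$. Now \eqref{eq:red} and \eqref{eq:foc} give \eqref{eq:id}.
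\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:non}]
By Lemma \ref{lem:ends}(ii), for large $T$ all dates in $[T,\infty)$ are free, the choices of susceptible agents are interior, and $\dot x,\dot U<0$. The paths are smooth there. Fix a nondegenerate compact interval in $(0,x(T))$, and let $f$ be a smooth function supported in it with $\int L'f'=0$. Define $\eta:=f(x)/i$, define $G$ by \eqref{eq:G}, and put
\[
m:=\dot\eta-\rho\eta-G,\qquad\zeta(U(t)):=(\rho+\pi)m(t)-\dot m(t).
\]
Then $\eta$, $G$ and $m$ have compact support in $(T,\infty)$, and $\zeta$ is smooth with compact support in $(0,U(T))$. Set
\[
\tilde w_j':=w_j'+b_jf(w_j'/b_j),\qquad\tilde w(1,1):=w(1,1),\qquad\tilde z:=z-\zeta/\pi_D,
\]
keep $\rho$ and $w^I$, and let $\tilde\Gamma=0$. If $f$ is small in $C^3$, this is an economy, and $\tilde K=K$. At the price $x+f(x)$ its susceptible agents choose the observed mobility, and $\tilde L(x+f(x))=L(x)+G$. So $(\xi+\eta,n+m)$ is the bounded solution of \eqref{eq:red} for the new economy, and the observed path is one of its equilibria on $[T,\infty)$. Different choices of $f$ give different $\tilde w_p'$.
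\end{proof}

\end{document}
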